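\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[numbers]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\dif}{\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cC}{\mathcal{C}}
\DeclareMathOperator{\dist}{dist}
\def\va{{\bm{a}}}\def\vb{{\bm{b}}}\def\ve{{\bm{e}}}\def\vp{{\bm{p}}}\def\vq{{\bm{q}}}
\def\vv{{\bm{v}}}\def\vw{{\bm{w}}}\def\vx{{\bm{x}}}\def\vy{{\bm{y}}}\def\vz{{\bm{z}}}
\def\vphi{{\bm{\phi}}}\def\vpsi{{\bm{\psi}}}\def\vxi{{\bm{\xi}}}
\def\mY{{\bm{Y}}}\def\mI{{\bm{I}}}

\title{Why Do Flow Matching Models Memorize?\\ A Short Proof by Variance Decay}
\author{Claude}
\date{Autonomous unpublished manuscript}

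\begin{document}
\maketitle

\begin{abstract}
A Flow Matching model that fits a finite dataset exactly returns its training points. Gao and Li formulated this as a \emph{memorization theorem}: the endpoints of all generation paths form the dataset, up to a finite set. The difficulty is to show that every path has an endpoint, because the velocity field is singular at the terminal time. The complete proof known to us, due to Liu and Zuazua, passes to a limiting nonsmooth differential inclusion. We give a one-page proof by elementary calculus. We average the softmax weights along the path and differentiate the \emph{variance} of the data under the averaged weights. This yields one inequality, which shows both that every path converges to one of at most \(2^N-1\) explicit points and that each of the \(N\) data points is reached. The proof takes no limit of the velocity field and does not use its gradient structure.
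\end{abstract}

\section{Introduction}

A generative model sees only finitely many examples, and a basic question is what it produces when it fits them perfectly. For \emph{Flow Matching models} \citep{lipman,liu} with a Gaussian prior, the optimal velocity field is explicit: it points toward a softmax-weighted average of the data. The central result of \citet{gao} on this field is their memorization theorem \citep[Theorem~4.6]{gao}. It says that the set of generated samples, taken over all initial points, equals the dataset up to a finite set. This is the theorem we reprove.

Because the statement covers every initial point, it includes paths that linger where several data points are equally near. There the softmax weights become discontinuous in the terminal limit, so it is not clear that the weights, or the path, converge.

Our approach is to follow the \emph{running average} of the weights. This is a probability vector that moves at bounded speed in logarithmic time, however abruptly the weights change, and its barycenter tracks the path. Since the softmax keeps adding mass to the data points nearest the barycenter, the variance decreases, up to an integrable error. The rate of decrease is a fixed continuous function on the simplex, and compactness finishes the proof.

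This paper contributes the following.
\begin{itemize}
\item \textbf{One inequality for the whole theorem.} Variance decay (Proposition~\ref{prop:decay}) shows that endpoints exist, locates them, and shows that every data point is one (Theorem~\ref{thm:main}). Nothing is assumed about the configuration of the data or the initial point.
\item \textbf{No limiting dynamics.} The proof needs no smoothed potential, entropy identity, subdifferential, or compactness in a space of paths. The softmax enters only through the bound \(ue^{-u}\le 1/2\), so the same argument covers a class of suboptimal fields (Corollary~\ref{cor:sub}).
\end{itemize}

\section{Related Works}

We summarize the earlier results here and compare the closest proofs with ours in Appendix~\ref{app:lit}.

\paragraph{Memorization along generation paths.} The argument of \citet{gao} presupposes that the paths converge, as \citet{wan} pointed out. The latter prove convergence for almost every initial point. \citet{baptista} show, for diffusion models, that limit points are data points or lie on Voronoi boundaries. \citet[Theorem~2.5]{lz} prove that every heat-score path converges to a point of a finite set, and \citet[Corollary~3.2]{biccari} transfer this to Flow Matching and identify the law of the endpoint. Thus Theorem~\ref{thm:main} and Corollary~\ref{cor:law} below are known, and our contribution is the proof of the theorem.

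\paragraph{Fictitious play and distance functions.} Our Lyapunov argument is adapted from game theory. In fictitious play, one responds optimally to the average of past play, and in games with identical interests the common payoff serves as a Lyapunov function \citep{monderer,harris}. We observe that the optimal flow is an approximate fictitious play for the cost \(\|\vy^i-\vy^j\|^2/2\), whose expected value is the variance. The rate of decrease is the Frank--Wolfe gap \citep{frank} of the variance. We have not seen this connection used for memorization. The possible endpoints are the critical points of the distance to a finite set, which are familiar in computational geometry \citep{giesen}. No result from these works is needed below.

\paragraph{Notations.} We write \(\|\cdot\|\) for the Euclidean norm and \(\dist\) for the distance from a point to a set. The probability simplex in \(\R^N\) is \(\Delta\), and its vertices are \(\ve_1,\dots,\ve_N\). The data points \(\vy^1,\dots,\vy^N\in\R^d\) form the set \(\cY\) and the columns of the matrix \(\mY\). We put \(R=\max_i\|\vy^i\|\).

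\section{Preliminaries}\label{sec:prelim}

Take the prior \(\mathcal N(\bm 0,\mI_d)\), the target \(p_1=\frac1N\sum_i\delta_{\vy^i}\), and optimal transport paths. The memorization theorem concerns the ODE
\begin{equation}\label{eq:ode}
\frac{\dif\vphi_t(\vx)}{\dif t}=\vv_t^*(\vphi_t(\vx)),\qquad \vphi_0(\vx)=\vx,
\end{equation}
driven by the optimal velocity field
\[
\vv_t^*(\vx)=\frac{\mY\vw_t(\vx)-\vx}{1-t},\qquad
w_{t,i}(\vx)=\frac{\exp\big(-\|\vx-t\vy^i\|^2/(2(1-t)^2)\big)}{\sum_{j}\exp\big(-\|\vx-t\vy^j\|^2/(2(1-t)^2)\big)}.
\]
This field is smooth on \([0,1)\times\R^d\), and \(\|\vv_t^*(\vx)\|\le(R+\|\vx\|)/(1-t)\). By the standard existence theorem for fields of linear growth, exactly one solution passes through each point of \([0,1)\times\R^d\), and it is defined on all of \([0,1)\). The field is undefined at \(t=1\), so the generated sample is understood as
\[
\vphi_1(\vx)=\lim_{t\uparrow1}\vphi_t(\vx).
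\]
The existence of this limit is part of what must be proved.

\section{The Optimal Velocity Field}

This section introduces the variance, states its decay along generation paths, and concludes with memorization. The proofs are collected in Appendix~\ref{app:proofs}.

\subsection{Variance and Candidate Endpoints}

We regard \(\va\in\Delta\) as a distribution on the data, with mean \(\mY\va\).

\begin{definition}[Variance, gap, and candidate endpoints]
For \(\va\in\Delta\), let
\[
V(\va)=\sum_i a_i\|\vy^i-\mY\va\|^2,\qquad G(\va)=V(\va)-\dist(\mY\va,\cY)^2.
\]
The set of candidate endpoints is \(\cC=\{\mY\va\colon \va\in\Delta,\ G(\va)=0\}\).
\end{definition}

The gap \(G\) is continuous. It is an average of squared distances minus the least of them, so \(G\ge0\). Equality holds exactly when every \(\vy^i\) with \(a_i>0\) is a nearest data point to \(\mY\va\). Hence \(\cC\) consists of the points that lie in the convex hull of their nearest data points.

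\begin{proposition}[Finiteness of the candidate endpoints]\label{prop:finite}
The set \(\cC\) contains \(\cY\) and has at most \(2^N-1\) elements.
\end{proposition}

\subsection{Variance Decay along Generation Paths}

Fix a solution of \eqref{eq:ode} and substitute \(t=1-e^{-s}\), with \(s\in[0,\infty)\). Writing \(\vpsi(s)=\vphi_t(\vx)\) and \(\vw(s)=\vw_t(\vphi_t(\vx))\), we obtain
\begin{equation}\label{eq:psi}
\vpsi'=\mY\vw-\vpsi.
\end{equation}
Given \(s_0\ge0\) and \(\va(s_0)\in\Delta\), define the \emph{averaged weights} by \(\va'=\vw-\va\), that is,
\begin{equation}\label{eq:a}
\va(s)=e^{s_0-s}\va(s_0)+\int_{s_0}^se^{r-s}\vw(r)\,\dif r,\qquad s\ge s_0.
\end{equation}
This is an average of points of \(\Delta\), so \(\va(s)\in\Delta\).

\begin{proposition}[Variance decay]\label{prop:decay}
Let \(\vxi=e^{s_0}(\vpsi(s_0)-\mY\va(s_0))\) and \(K=N+10(R+\|\vxi\|)^2\). For all \(s\ge s_0\), we have \(\vpsi(s)=\mY\va(s)+e^{-s}\vxi\) and
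\begin{equation}\label{eq:key}
V(\va(s))+\int_{s_0}^sG(\va(r))\,\dif r\le V(\va(s_0))+Ke^{-s_0}.
\end{equation}
\end{proposition}

Each term on the left of \eqref{eq:key} gives one half of the theorem.
\begin{itemize}
\item The bound on the integral forces the gap to zero, so the path approaches \(\cC\).
\item The bound on the variance traps a path that passes through a data point at a late time.
\end{itemize}

\subsection{Memorization under the Optimal Velocity Field}

\begin{theorem}[Memorization]\label{thm:main}
For any data points \(\vy^1,\dots,\vy^N\in\R^d\), the limit \(\vphi_1(\vx)\) exists for every \(\vx\in\R^d\), and
\[
\cY\subseteq\{\vphi_1(\vx)\colon\vx\in\R^d\}\subseteq\cC.
\]
In particular, the set of generated samples equals \(\cY\) up to a finite set.
\end{theorem}

Endpoints outside \(\cY\) do occur. For \(\cY=\{-1,1\}\subset\R\), the path from \(0\) is constant, so all three points of \(\cC=\{-1,0,1\}\) are generated. Gao and Li remark that such outcomes have probability zero. Now that the limit exists, this follows from the usual computation of the marginals \citep{lipman}, which we repeat for completeness.

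\begin{corollary}[Law of the generated sample]\label{cor:law}
If \(\vx\sim\mathcal N(\bm 0,\mI_d)\), then \(\vphi_1(\vx)\sim p_1\). In particular, \(\vphi_1(\vx)\in\cY\) for almost every \(\vx\).
\end{corollary}

\section{The Suboptimal Velocity Field}

The proof of Theorem~\ref{thm:main} requires only that the weights favor almost nearest data points. It therefore gives the following at no extra cost.

\begin{corollary}[Memorization under inexact weights]\label{cor:sub}
Let \((t,\vx)\mapsto\hat\vw_t(\vx)\) be a locally Lipschitz map from \([0,1)\times\R^d\) to \(\Delta\). Suppose that, for some constant \(A\) and all \((t,\vx)\),
\[
\sum_i\hat w_{t,i}(\vx)\|\vx-t\vy^i\|^2\le\min_i\|\vx-t\vy^i\|^2+A(1-t).
\]
Then Theorem~\ref{thm:main} holds, with the same set \(\cC\), for the field \(\hat\vv_t(\vx)=(\mY\hat\vw_t(\vx)-\vx)/(1-t)\).
\end{corollary}

The hypothesis does not prescribe how mass is shared among tied nearest points, and it does not require \(\hat\vv_t\) to be a gradient.

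\section{Conclusion}

Memorization under the optimal velocity field follows from the decay of a variance. Averaging the softmax weights replaces a singular limit by an estimate for two continuous functions on a simplex. That estimate gives convergence of every path, a finite set of endpoints, and a path to each data point.

\clearpage
\paragraph{Roadmap.} There are two appendices.
\begin{itemize}
\item Appendix~\ref{app:lit} compares our argument with the closest earlier ones.
\item Appendix~\ref{app:proofs} gives the proofs. The memorization theorem needs only \ref{app:finite}--\ref{app:main}.
\end{itemize}

\appendix

\section{Additional Literature Review}\label{app:lit}

\paragraph{Comparison with \citet{gao}.} Their proof uses variation of constants, which also underlies \eqref{eq:a}, and then L'H\^opital's rule. Two steps are left unjustified. (i) The rule requires \(\mY\vw_t(\vphi_t(\vx))\) to converge, and this is not shown. (ii) The limit is evaluated by replacing \(\vphi_t(\vx)\) with \(\vphi_1(\vx)\) inside the softmax. At a tie, however, the limiting position does not determine the limiting weights. For \(\cY=\{-1,1\}\), we have \(\mY\vw_t(x)=\tanh(tx/(1-t)^2)\). This equals \(\tanh c\) along the curve \(x=c(1-t)^2/t\), which tends to \(0\) for every \(c\). Our proof never needs the weights to converge.

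\paragraph{Comparison with \citet{lz} and \citet{biccari}.} Together, these papers give the simplest complete earlier proof that we know. After a dilation and a time change turn \eqref{eq:ode} into a heat-score ODE, it has four stages; see \citep[Sections~1.3 and~2]{lz}.
\begin{enumerate}
\item[(i)] Posterior relative entropy controls the time derivative of a log-sum-exp potential, which shows that the squared speed is integrable.
\item[(ii)] Limits of the gradients of this potential are shown to lie in the Clarke subdifferential of the squared distance.
\item[(iii)] Time translates of the path are shown to be relatively compact, with limits that solve a differential inclusion. By (i) these limits are stationary, so all accumulation points are equilibria.
\item[(iv)] The equilibria are finite in number and the accumulation set is connected, so the path converges.
\end{enumerate}
That every data point is reached then follows from the law of the endpoint.

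We share with them the use of logarithmic time and stage (iv). Their equilibrium set is our \(\cC\), and they too count at most one point for each pattern of nearest neighbors. Stages (i)--(iii) are replaced by Proposition~\ref{prop:decay} and a uniform continuity argument. The dilation is not needed, the path is automatically bounded, and data points are reached without any appeal to transport of measures.

Their machinery also treats guidance, compact supports, noise and rates, which we do not address. Our saving is not only a matter of specialization, though. Even for one finite dataset, their potential dissipates the squared speed. As a function of position, this depends on time and does not converge uniformly near ties, so one must still analyze the singular limit of the field. The variance dissipates \(G\), which is continuous and independent of time, and whose zeros give the candidate endpoints directly.

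\section{Proofs to Theorems}\label{app:proofs}

\subsection{Finiteness of the Candidate Endpoints}\label{app:finite}

\noindent\textbf{Proposition~\ref{prop:finite}.} \emph{We have \(\cY\subseteq\cC\) and \(|\cC|\le2^N-1\).}

\begin{proof}
Since \(G(\ve_j)=0\), we have \(\vy^j\in\cC\). Suppose that \(G(\va)=G(\vb)=0\) and that \(\va\) and \(\vb\) have the same support. Put \(\vp=\mY\va\) and \(\vq=\mY\vb\). On this support \(\|\vy^i-\vq\|^2=\dist(\vq,\cY)^2=V(\vb)\), so
\[
V(\vb)=\sum_ia_i\|\vy^i-\vq\|^2=V(\va)+\|\vp-\vq\|^2.
\]
By symmetry \(V(\va)=V(\vb)+\|\vp-\vq\|^2\), and hence \(\vp=\vq\). Each of the \(2^N-1\) possible supports therefore contributes at most one point.
\end{proof}

\subsection{Variance Decay along Generation Paths}

\noindent\textbf{Proposition~\ref{prop:decay}.} \emph{For \(s\ge s_0\), we have \(\vpsi(s)=\mY\va(s)+e^{-s}\vxi\), and \eqref{eq:key} holds with \(K=N+10(R+\|\vxi\|)^2\).}

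\begin{proof}
Let \(\vz=\mY\va\). Then \(\vz'=\mY\vw-\vz\), so \eqref{eq:psi} gives \((\vpsi-\vz)'=-(\vpsi-\vz)\). This proves \(\vpsi=\vz+e^{-s}\vxi\).

Now differentiate \(V(\va)=\sum_ia_i\|\vy^i-\vz\|^2\). The term containing \(\vz'\) vanishes because \(\sum_ia_i(\vy^i-\vz)=\bm0\). Since \(\va'=\vw-\va\), what remains is
\begin{equation}\label{eq:dV}
\frac{\dif}{\dif s}V(\va)=\sum_iw_i\|\vy^i-\vz\|^2-V(\va).
\end{equation}
To bound the sum, put \(D_i=\|\vpsi-t\vy^i\|^2\) and \(u_i=(D_i-\min_jD_j)/(2e^{-2s})\ge0\). Some \(u_j\) is zero, so \(w_i=e^{-u_i}/\sum_je^{-u_j}\le e^{-u_i}\). As \(ue^{-u}\le1/2\),
\begin{equation}\label{eq:soft}
\sum_iw_iD_i-\min_jD_j=2e^{-2s}\sum_iw_iu_i\le Ne^{-s}.
\end{equation}
Moreover, \(\vpsi-t\vy^i=(\vz-\vy^i)+e^{-s}(\vxi+\vy^i)\) and \(\|\vz-\vy^i\|\le2R\). Expanding the square gives
\[
\big|D_i-\|\vy^i-\vz\|^2\big|\le5(R+\|\vxi\|)^2e^{-s}.
\]
Applying this to both terms on the left of \eqref{eq:soft}, we get
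\[
\sum_iw_i\|\vy^i-\vz\|^2\le\dist(\vz,\cY)^2+Ke^{-s}.
\]
With \eqref{eq:dV}, this says that \(\frac{\dif}{\dif s}V(\va)\le-G(\va)+Ke^{-s}\). Integrating from \(s_0\) to \(s\) yields \eqref{eq:key}.
\end{proof}

\subsection{Memorization under the Optimal Velocity Field}\label{app:main}

\noindent\textbf{Theorem~\ref{thm:main}.} \emph{Every solution of \eqref{eq:ode} converges to a point of \(\cC\), and every point of \(\cY\) is such a limit.}

\begin{proof}
Since \(\cC\) is finite, we can choose \(\rho>0\) so that the closed balls of radius \(\rho\) about its points are pairwise disjoint. A continuous curve that stays in their union stays in one of them.

\emph{Every path converges.} Take \(s_0=0\) and any \(\va(0)\in\Delta\). By \eqref{eq:key}, the nonnegative function \(s\mapsto G(\va(s))\) is integrable on \([0,\infty)\). It is also uniformly continuous, because \(G\) is continuous on the compact set \(\Delta\) and \(\|\va'\|\le2\). Hence it tends to zero (Barbalat's lemma): otherwise it would exceed a fixed positive number on infinitely many disjoint intervals of a fixed length.

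Every accumulation point of \(\va(s)\) is thus a zero of \(G\), and compactness of \(\Delta\) gives \(\dist(\mY\va(s),\cC)\to0\). So \(\mY\va(s)\) eventually stays in one of the balls and converges to its center. The path \(\vpsi(s)=\mY\va(s)+e^{-s}\vxi\) has the same limit.

\emph{Every data point is reached.} Fix \(j\), and choose \(s_0\ge0\) with \((N+10R^2)e^{-s_0}\le\rho^2\). By Section~\ref{sec:prelim}, some solution of \eqref{eq:ode} satisfies \(\vpsi(s_0)=\vy^j\). For this solution take \(\va(s_0)=\ve_j\). Then \(\vxi=\bm0\) and \(V(\va(s_0))=0\), so \(\vpsi=\mY\va\), and \eqref{eq:key} gives
\[
\dist(\vpsi(s),\cY)^2\le V(\va(s))\le\rho^2\qquad\text{for all }s\ge s_0.
\]
As \(\cY\subseteq\cC\), the path stays in the union of the balls, and hence in the ball about \(\vy^j\). Its limit lies in \(\cC\) by the first part, so it equals \(\vy^j\).
\end{proof}

\subsection{Law of the Generated Sample}

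\noindent\textbf{Corollary~\ref{cor:law}.} \emph{If \(\vx\sim\mathcal N(\bm0,\mI_d)\), then \(\vphi_1(\vx)\sim p_1\).}

\begin{proof}
For \(t<1\), let \(p_t^i\) be the density of \(\mathcal N(t\vy^i,(1-t)^2\mI_d)\), and let \(p_t=\frac1N\sum_ip_t^i\). Direct differentiation gives
\[
\partial_tp_t^i+\nabla\cdot\Big(p_t^i\,\frac{\vy^i-\vx}{1-t}\Big)=0.
\]
Since \(w_{t,i}=p_t^i/(Np_t)\), averaging over \(i\) gives \(\partial_tp_t+\nabla\cdot(p_t\vv_t^*)=0\). The map \(\vphi_t\) is a diffeomorphism of \(\R^d\), and its Jacobian determinant \(J_t\) satisfies Liouville's formula \(\partial_tJ_t=(\nabla\cdot\vv_t^*)(\vphi_t)\,J_t\). Therefore \(p_t(\vphi_t(\vx))J_t(\vx)\) is constant in \(t\), so \(\vphi_t\) carries \(p_0=\mathcal N(\bm0,\mI_d)\) to \(p_t\). As \(t\uparrow1\), we have \(p_t\to p_1\) weakly, while \(\vphi_t\to\vphi_1\) pointwise by Theorem~\ref{thm:main}. By dominated convergence, \(\vphi_1\) carries \(p_0\) to \(p_1\).
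\end{proof}

\subsection{Memorization under Inexact Weights}

\noindent\textbf{Corollary~\ref{cor:sub}.} \emph{Under the stated hypothesis on \(\hat\vw_t\), Theorem~\ref{thm:main} holds for \(\hat\vv_t\).}

\begin{proof}
The field \(\hat\vv_t\) is locally Lipschitz and obeys the growth bound of Section~\ref{sec:prelim}, so solutions exist and are unique as before. The form of the weights entered the proof of Theorem~\ref{thm:main} only through the bound \eqref{eq:soft}. That bound now holds by hypothesis, with \(A\) in place of \(N\). The proof therefore applies with \(K=A+10(R+\|\vxi\|)^2\).
\end{proof}

\end{document}
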